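# Sharp Limits of Low-Rank Multimarginal Optimal Transport with Signed Factors for Gaussian and Boolean Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank multimarginal optimal transport relies on nonnegative tensor factorizations, which describe only some of the transport plans of bounded multilinear rank. We determine how much the whole class improves on them, for the pairwise squared Euclidean cost and $d$ standard Gaussian or uniform Boolean marginals in dimension $m$. For $2\le r\le 2^m$, the largest average pairwise inner product at multilinear rank $r$ is, up to universal constants,
$$\log r+\frac1{\sqrt d}\min\Big\{r^{1/4},\ \sqrt{m+\frac{m\log r}{\log(em/\log r)}}\Big\}.$$
Nonnegative factorizations obtain only the first term. For Gaussian marginals, we also find the leading constant on both sides of a threshold in $d$, when $r$ is superpolynomial and subexponential in $m$. For two Gaussian marginals, the optimum over all dimensions is $(1+o(1))(2r)^{1/4}$.

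## 1 Introduction

Averaging distributions and aligning several datasets both lead to Multimarginal Optimal Transport (MOT). Its unknown is a tensor with one mode per marginal, which must be compressed when the marginals are numerous. In the bipartite case, a common choice is to bound the nonnegative rank of the plan (Forrow et al., 2019; Scetbon et al., 2021). Clément-Cottuz et al. (2026) extend this approach to $d$ marginals. Their Low-Rank MOT (LRMOT) bounds the nonnegative rank of the unfoldings, and their solvers use nonnegative Tucker and CP decompositions. Following Scetbon & Cuturi (2022), they bound the approximation error from above by constructing nonnegative CP plans.

The storage cost of a Tucker decomposition, however, depends only on the ordinary multilinear rank. The plan must be nonnegative, but its factors may have either sign. Rank can be much smaller than nonnegative rank, the classical example being the matrix $(1-\langle x,y\rangle)^2$ (Fiorini et al., 2015). Signed and squared tensor networks can likewise be more expressive than nonnegative ones (Glasser et al., 2019). These separations suggest that signed factors help. They do not say how far the transport cost can be reduced, or whether the advantage persists with many marginals.

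The only earlier obstruction we know for ordinary rank is informational. A coupling of rank $r$ has mutual information at most $\log r$. For standard Gaussian vectors in $\mathbb R^m$, this gives $\mathbb E\langle X,Y\rangle\le\sqrt{2\min(m,r)\log r}$. This bound does not decay with $d$, and we show that its exponent in $r$ is twice the true one.

In this work, we find the best plans of bounded multilinear rank, up to constant factors in their saving over the independent plan. The cost is the pairwise squared Euclidean cost, and the marginals are standard Gaussian or uniform on the Boolean cube. Our contributions are the following:

- We construct signed Tucker plans for any number of marginals (Section 3).
- We reduce the lower bound for $d$ Gaussian marginals to the bipartite case, where we prove asymptotically exact bounds (Section 4).
- We deduce the optimal order for all $d$, $m$ and $2\le r\le2^m$, and the number of marginals at which signed factors stop helping (Section 5).

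## 2 Multimarginal Optimal Transport with bounded rank

All proofs are given in Appendix B.

### 2.1 Ranks and notations

Throughout, $d,r\ge2$ and $L=\log r$. The letters $c,C$ and the symbol $\asymp$ refer to universal positive constants unless stated otherwise. We denote by $\gamma_m$ the standard Gaussian measure on $\mathbb R^m$, and by $\beta_m$ the uniform measure on $\{\pm1\}^m$.

A pair $(X,Y)$ has *rank at most $r$* if its law is a sum of $r$ products of finite signed measures. The law $\mathcal T$ of $(X_1,\dots,X_d)$ has *multilinear rank at most $r$* if each pair $(X_k,X_{-k})$ has rank at most $r$, where $X_{-k}=(X_l)_{l\ne k}$. Requiring nonnegative measures defines the nonnegative multilinear rank. For finite supports, these notions are the rank and the nonnegative rank of the unfoldings. Applying Markov kernels separately to $X$ and $Y$ does not increase either rank.

**Property 2.1.** *If $(X,Y)$ has rank at most $r$, its law has a density $K$ with respect to the product of its marginals, with $\|K\|_{L^2}^2\le r$. Hence $I(X;Y)\le L$. If moreover $X$ has law $\gamma_m$ or $\beta_m$, then*
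$$\mathbb E\big\|\mathbb E[X\mid Y]\big\|^2\le 2L.\tag{1}$$

### 2.2 The gain of a transport plan

Let all $d$ marginals equal $a\in\{\gamma_m,\beta_m\}$, and let $\mathcal C=\sum_{k<l}\|x_k-x_l\|^2$. The MOT value is zero, so the approximation error of a plan is its cost:
$$\langle\mathcal C,\mathcal T\rangle=d(d-1)\big(m-\kappa(\mathcal T)\big),\qquad \kappa(\mathcal T)=\binom d2^{-1}\sum_{k<l}\mathbb E\langle X_k,X_l\rangle .$$
We call $\kappa(\mathcal T)$ the *gain*. It vanishes for the independent plan, and an upper bound on the gain is a lower bound on the error.

Let $\kappa_d(r;a)$ be the supremum of the gain over plans of multilinear rank at most $r$. Let $\kappa_d^+(r;a)$ be its analogue for nonnegative multilinear rank, that is, for LRMOT. The Gaussian case controls many other marginals.

**Property 2.2.** *Suppose each marginal is dominated by $\mathcal N(0,\sigma^2I_m)$ in the convex order. Then every plan of multilinear rank at most $r$ has gain at most $\sigma^2\kappa_d(r;\gamma_m)$. In particular, $\kappa_d(r;\beta_m)\le\frac\pi2\kappa_d(r;\gamma_m)$.*

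For $2\le r\le2^m$, we set
$$\lambda=\frac{L}{\log(em/L)},\qquad \omega=\min\big\{r^{1/4},\sqrt{m(1+\lambda)}\big\}.$$
Roughly, $\lambda$ is the degree at which polynomials in $m$ variables span a space of dimension $r$.

## 3 Low-rank transport tensors

### 3.1 Nonnegative decompositions

The nonnegative case follows from classical rate–distortion arguments, and we record it for comparison.

**Property 3.1.** *For $a\in\{\gamma_m,\beta_m\}$ and $2\le r\le2^m$, we have $cL\le\kappa_d^+(r;a)\le2L$. If $r\to\infty$ and $L=o(m)$, then $\kappa_d^+(r;\gamma_m)\sim2L$ uniformly in $d$. Nonnegative CP plans achieve both lower bounds.*

### 3.2 Signed Tucker decomposition

We take densities $\psi^2$, where $\psi$ has degree at most $\ell$ in each $x_k$. The monomials of $\psi$ are indexed by edge-labelled multigraphs on the $d$ marginals with maximum degree at most $\ell$. For $d=2$, such squared polynomials are familiar from linear programming bounds for codes (McEliece et al., 1977; Kabatiansky & Levenshtein, 1978).

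**Property 3.2.** *Let $\ell\ge1$ and $r\ge\binom{m+2\ell}{2\ell}$.*

*(a) If $d\ell\le2m$, then $\kappa_d(r;\beta_m)\ge\frac14\sqrt{m\ell/d}$.*

*(b) If $\ell\to\infty$ and $d\ell=o(m)$, then $\kappa_d(r;\gamma_m)\ge(2-o(1))\sqrt{m\ell/(d-1)}-O(L)$.*

## 4 Lower bounds on the approximation error

### 4.1 Reduction to two marginals

**Theorem 4.1.** *For all $d,r\ge2$ and $m\ge1$,*
$$\kappa_d(r;\gamma_m)\le 2L+\frac{\kappa_2(r;\gamma_m)}{\sqrt{d-1}} .$$

Thus any gain beyond the nonnegative bound $2L$ is diluted among the marginals. Monogamy of entanglement has a similar effect in quantum systems with many interactions (Brandão & Harrow, 2016).

### 4.2 The bipartite case

Let $\mathrm{He}_n$ be the monic Hermite polynomial of degree $n$, and let $h_n$ be its largest zero.

**Theorem 4.2 (Polynomial ranks).**

*(a) As $r\to\infty$, we have $\kappa_2(r;\gamma_m)\le(1+o(1))(2r)^{1/4}$ uniformly in $m$. Asymptotic equality holds when $r\le\binom{m+2}2$.*

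*(b) Fix an integer $\ell\ge1$ and $\varepsilon>0$. If $m\to\infty$ and $\binom{m+2\ell}{2\ell}\le r\le m^{2\ell+2-\varepsilon}$, then $\kappa_2(r;\gamma_m)\sim h_{\ell+1}\sqrt m$.*

The gain therefore has plateaus. It reaches $\sqrt m$ near rank $m^2/2$ and does not improve, to first order, up to rank $m^{4-\varepsilon}$. The next plateau is at $\sqrt{3m}$.

**Interpretation.** The rank constraint forces the high-order Hermite moments of $\langle X,Y\rangle/\sqrt m$ to vanish. Its limiting density is then a polynomial, and nonnegativity of this polynomial bounds its mean. Part (a) must also handle plans that spread weak correlations over arbitrarily many directions. For this we split a quartic polynomial into nearly Gaussian pieces, an idea taken from De & Servedio (2014).

**Property 4.3 (Larger ranks).** *If $\lambda\to\infty$ and $L=o(m)$, then $\kappa_2(r;\gamma_m)\le(1+o(1))\sqrt{2m\lambda}$.*

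## 5 Optimality gap induced by nonnegative factors

**Theorem 5.1.** *For $a\in\{\gamma_m,\beta_m\}$, $d\ge2$ and $2\le r\le2^m$,*
$$\kappa_d(r;a)\asymp \log r+\frac{\omega}{\sqrt d},\qquad \kappa^+_d(r;a)\asymp\log r .$$

Signed factors thus improve the order of the gain exactly when $d=o(\omega^2/L^2)$. Taking the supremum over dimensions gives the order $\log r+r^{1/4}/\sqrt d$.

**Theorem 5.2.** *Suppose $\lambda\to\infty$ and $L=o(m)$, which holds when $\log m\ll\log r\ll m$. Let $d_\star=m\lambda/L^2$. Then*
$$\kappa_d(r;\gamma_m)\sim\begin{cases}\sqrt{\dfrac{2m\lambda}{d-1}}&\text{if } d/d_\star\to0,\\[2mm] 2\log r&\text{if } d/d_\star\to\infty.\end{cases}$$
*In the second case, nonnegative CP plans achieve the optimal gain asymptotically.*

In the first case, Theorem 4.1 is asymptotically an equality, including its factor $1/\sqrt{d-1}$.

**Corollary 5.3.** *Fix $d$, take standard Gaussian marginals, and let $\rho\to0$ with $\rho^2m\to\infty$. The smallest rank that saves a fraction $\rho$ of the cost of the independent plan satisfies*
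$$\log r\sim\tfrac12\rho m\ \ \text{(nonnegative factors)},\qquad \log r\sim(d-1)\rho^2m\log\tfrac1\rho\ \ \text{(signed factors)}.$$

## 6 Conclusion

For standard Gaussian and Boolean marginals under the pairwise squared Euclidean cost, we determined how much any plan of bounded multilinear rank can gain over nonnegative factorizations. With few marginals, signed factors can reach a small prescribed saving at a much lower rank. A fixed relative saving still requires rank exponential in $m$.

These results concern the feasible sets and do not provide a solver. For $d\asymp d_\star$, for Boolean marginals, and in general for $d\ge3$ at polynomial rank, we obtain the order of the gain but not its leading constant.

# Appendices

## A Notations and standard results

We write $\|\cdot\|$ for Euclidean and Frobenius norms. Unless specified, $L^q$ norms refer to the product of the marginals, while $\mathbb E$ refers to the coupling.

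Consider a tensor $P$ with $p$ indices attached to $x$ and $p'$ attached to $y$. We write $\|P\|_{\rm op}$, $\|P\|_*$ and $\operatorname{tr}P$ for the operator norm, nuclear norm and trace of its $x|y$ unfolding. Its Wick polynomial is $[P]=\langle P,\,{:}x^{\otimes p}{:}\otimes{:}y^{\otimes p'}{:}\rangle$, where Wick ordering replaces each power $x_i^n$ by $\mathrm{He}_n(x_i)$.

We use the following results.

- **Transport inequality** (Talagrand, 1996). In every dimension, $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$.
- **Hypercontractivity.** For $q\ge2$, $\|F\|_{L^q}\le(q-1)^{n/2}\|F\|_{L^2}$. This holds for Gaussian polynomials of degree at most $n$ (Janson, 1997), and for spherical harmonics of degree $n$ (Beckner, 1992).
- **Wick calculus** (Janson, 1997). We have $\|[P]\|_{L^2}\le\sqrt{p!p'!}\,\|P\|$, with equality if $P$ is symmetric in each group of indices. The product $[P][P']$ is the sum of the Wick polynomials of all contractions of $P$ with $P'$. There is one contraction for each partial matching of $x$-indices with $x$-indices and $y$-indices with $y$-indices.
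- **Mehler's formula.** For $|\theta|<1$, the series $\sum_n\frac{\theta^n}{n!}\langle{:}x^{\otimes n}{:},{:}y^{\otimes n}{:}\rangle$ converges in $L^2$ to a positive function.
- **Gauss quadrature** (Szegő, 1975). The zeros of the orthogonal polynomial of degree $n$ support a probability measure that reproduces all moments up to degree $2n-1$.

## B Proof details

### B.1 Proofs of Properties 2.1 and 2.2

The bilinear form $(f,g)\mapsto\mathbb E f(X)g(Y)$ has rank at most $r$. By Cauchy–Schwarz, its norm on $L^2\times L^2$ is at most $1$. Its singular value decomposition gives a density $K$ with $\|K\|_{L^2}^2\le r$. By Jensen's inequality, $I(X;Y)=\mathbb E\log K\le\log\|K\|_{L^2}^2$.

For $a\in\{\gamma_m,\beta_m\}$ we have $\log\int e^{\langle v,x\rangle}da\le\|v\|^2/2$. The variational formula for entropy then gives $\|\int x\,d\mu\|^2\le2\mathrm{KL}(\mu\|a)$. Averaging over the conditional laws of $X$ proves (1).

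For Property 2.2, Strassen (1965) provides Markov kernels sending $X_k$ to $G_k\sim\gamma_m$ with $\mathbb E[\sigma G_k\mid X_k]=X_k$. Applying them independently preserves the rank bound and divides the gain by $\sigma^2$. For $\beta_m$, multiply each coordinate by the absolute value of an independent standard Gaussian, which gives $\sigma^2=\pi/2$. ∎

### B.2 Proof of Property 3.1

If the nonnegative multilinear rank is at most $r$, then $X_k$ and $X_l$ are conditionally independent given a label $S$ with $r$ values. By (1),
$$\mathbb E\langle X_k,X_l\rangle=\mathbb E\big\langle\mathbb E[X_k|S],\mathbb E[X_l|S]\big\rangle\le2L.$$

On the cube, let all $X_k$ share their first $\lfloor\log_2r\rfloor$ coordinates and be independent elsewhere. This nonnegative CP plan has gain $\lfloor\log_2r\rfloor$, and the kernels of B.1 transfer it to $\gamma_m$.

If $L=o(m)$, random sampling gives $r$ unit vectors $v_s$ with pairwise inner products $o(1)$. For $X\sim\gamma_m$, let $S$ maximize $\langle X,v_s\rangle$. Sudakov–Fernique comparison with independent Gaussians gives $\mathbb E\langle X,v_S\rangle\ge(1-o(1))\sqrt{2L}$. Draw $X_1,\dots,X_d$ independently from the law of $X$ given $S$. The gain is $\mathbb E\|\mathbb E[X|S]\|^2\ge(\mathbb E\langle X,v_S\rangle)^2$. ∎

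### B.3 Proof of Property 3.2

View $(x_{ki})$ as a $d\times m$ array. Let $\mathcal S_n$ be the family of sets of cells such that $n$ columns contain two cells each, the other columns are empty, and every row contains at most $\ell$ cells. Then
$$|\mathcal S_n|=\binom mn\binom d2^np_n,$$
where $p_n$ is the probability that $n$ independent uniform edges on $d$ vertices have maximum degree at most $\ell$.

The functions $\psi_n=|\mathcal S_n|^{-1/2}\sum_{S\in\mathcal S_n}x^S$ are orthonormal under $a^{\otimes d}$, for both choices of $a$. Put $Q=\sum_{k<l}\langle x_k,x_l\rangle$. The integral of $Qx^Sx^{S'}$ is $1$ if $S\triangle S'$ consists of two cells in one column, and $0$ otherwise. Each $S\in\mathcal S_n$ has exactly $n$ such neighbours in $\mathcal S_{n-1}$. Hence
$$\int Q\psi_{n-1}\psi_n=n\sqrt{\frac{|\mathcal S_n|}{|\mathcal S_{n-1}|}}=\sqrt{n(m-n+1)\binom d2\frac{p_n}{p_{n-1}}}.$$

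Take $0\le n_0<n_1\le m$ with $p_{n_1}>0$. Set $J=n_1-n_0$ and $\psi=(J+1)^{-1/2}\sum_{n=n_0}^{n_1}\psi_n$. The probability measure $\mathcal T=\psi^2a^{\otimes d}$ has multilinear rank at most $\binom{m+2\ell}{2\ell}$, since $\psi^2$ has degree at most $2\ell$ in each $x_k$. All the integrals $\int Q\psi_n\psi_{n'}$ are nonnegative, so the arithmetic–geometric mean inequality gives
$$\kappa(\mathcal T)\ge\frac{2J}{J+1}\sqrt{\frac{(n_0+1)(m-n_1+1)}{\binom d2}}\Big(\frac{p_{n_1}}{p_{n_0}}\Big)^{1/(2J)}.\tag{2}$$

**(a)** The function $\psi$ is invariant under changing the sign of a column. On the cube, the marginals of $\mathcal T$ are therefore uniform. Take $n_1=\lceil d\ell/4\rceil$ and $J=1$. With fewer than $n_1$ edges, at least $(d+1)/2$ vertices have degree below $\ell$. Thus $p_n/p_{n-1}\ge1/4$ for $n\le n_1$, and (2) gives the claim.

**(b)** Take $n_1=\lfloor(1-3/\sqrt\ell)d\ell/2\rfloor$ and $J=\lceil d\sqrt\ell\rceil$. Draw a Poisson number $N$ of edges, with mean $d\ell/2$. The edge multiplicities are independent. Each degree is Poisson with mean $\ell$, so it is at most $\ell$ with probability at least $1/2$.

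Decreasing events are positively correlated under a product measure (Harris's inequality), so $\mathbb Ep_N\ge2^{-d}$. Chernoff's bound gives $\mathbb P(N<n_1)\le e^{-9d/4}\le2^{-d-1}$. Since $p_n$ is nonincreasing, $p_{n_1}\ge2^{-d-1}$. Then (2) gives $\kappa(\mathcal T)\ge(2-o(1))\sqrt{m\ell/(d-1)}$.

It remains to correct the marginals when $a=\gamma_m$. Write $\psi=\sum_{|R|\le\ell}x_k^R\phi_R(x_{-k})$. Each monomial of $\phi_R$ determines $R$ as its set of columns with one cell, so the $\phi_R$ are orthogonal. The law of $X_k$ is therefore a mixture of the product measures $(x^R)^2\gamma_m$. Its squared Wasserstein distance to $\gamma_m$ is at most $4\ell$.

Use separate Markov kernels to move each $X_k$ to $X_k'=X_k+\Delta_k\sim\gamma_m$, with $\mathbb E\|\Delta_k\|^2\le4\ell$. The rank bound is preserved, and each pairwise inner product changes in expectation by
$$\mathbb E\langle X_k',\Delta_l\rangle+\mathbb E\langle\Delta_k,X_l'\rangle-\mathbb E\langle\Delta_k,\Delta_l\rangle .$$
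The pair $(X'_k,\Delta_l)$ has rank at most $r$, so by (1) this change is $O(\sqrt{\ell L}+\ell)$. It is $O(L)$ because $r\ge4^\ell$. ∎

### B.4 Proof of Theorem 4.1

Fix $k$. By the chain rule and Property 2.1, the law of $X_{-k}$ has relative entropy at most $(d-2)L$ with respect to $\gamma_m^{\otimes(d-1)}$. The transport inequality couples it with independent standard Gaussians $(G_l)_{l\ne k}$ such that
$$\sum_{l\ne k}\mathbb E\|X_l-G_l\|^2\le2(d-2)L.$$
Generate the $G_l$ from $X_{-k}$, conditionally independently of $X_k$.

Let $G=(d-1)^{-1/2}\sum_{l\ne k}G_l$. Then $(X_k,G)$ is a coupling of two standard Gaussians, and its rank is at most $r$. With $b=\mathbb E[X_k|X_{-k}]$, Cauchy–Schwarz and (1) give
$$\sum_{l\ne k}\mathbb E\langle X_k,X_l\rangle=\sqrt{d-1}\,\mathbb E\langle X_k,G\rangle+\mathbb E\Big\langle b,\sum_{l\ne k}(X_l-G_l)\Big\rangle\le\sqrt{d-1}\,\kappa_2(r;\gamma_m)+2(d-1)L.$$
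Sum over $k$ and divide by $d(d-1)$. ∎

### B.5 Hermite moments of a low-rank coupling

Let $(X,Y)$ be a coupling of standard Gaussians of rank at most $r$, with $L\ge2$. Since $\|K\|_{L^1}=1$ and $\|K\|_{L^2}^2\le r$, interpolation and Hölder's inequality give
$$|\mathbb EF(X,Y)|\le r^{1/q}\|F\|_{L^q}\qquad(q\ge2).\tag{3}$$
For a polynomial of degree at most $n$, taking $q=L$ yields
$$|\mathbb EF(X,Y)|\le eL^{n/2}\|F\|_{L^2}.\tag{4}$$

Let $A_n=\mathbb E\big({:}X^{\otimes n}{:}\otimes{:}Y^{\otimes n}{:}\big)$. Its $x|y$ unfolding has rank at most $r$. Applying (4) to $[A_n]$ gives
$$\|A_n\|\le e\,n!L^n,\qquad\|A_n\|_*\le e\,n!L^n\sqrt r.\tag{5}$$

Fix $u>0$ and take the expectation of Mehler's formula at $\theta=-ur^{-1/4}$. The result is nonnegative. By (5), the terms with $n\ge3$ sum to $o(1)$ as $r\to\infty$. Therefore, uniformly in $m$,
$$u\,r^{-1/4}\,\mathbb E\langle X,Y\rangle\le1+\tfrac12u^2r^{-1/2}\operatorname{tr}A_2+o(1).\tag{6}$$

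The first assertion of the next lemma is the contraction computation behind the central limit theorem of Nualart & Peccati (2005).

**Lemma B.1.** *Let $P_s$ be tensors with $p$ symmetric $x$-indices and $p$ symmetric $y$-indices, such that the $t_s=[P_s]$ are orthonormal. Suppose all their nontrivial unfoldings have operator norm at most $\eta$, and $\|P_s\|_{\rm op}\le\eta_0$. For a multi-index $\alpha$, put $W_\alpha=[\bigotimes_sP_s^{\otimes\alpha_s}]$ and $\mathrm{He}_\alpha(t)=\prod_s\mathrm{He}_{\alpha_s}(t_s)$. Then*
$$\|\mathrm{He}_\alpha(t)-W_\alpha\|_{L^2}\le C\eta,\qquad|\mathbb E\,\mathrm{He}_\alpha(t)|\le CL^C\big(\eta+\sqrt r\,\eta_0^{|\alpha|}\big),$$
*where $C$ depends only on $p$ and $|\alpha|$.*

*Proof.* Expand $t_sW_\alpha$ by the product formula. The empty matching gives $W_{\alpha+e_s}$. By orthonormality, the matchings that send all indices of $P_s$ to a single factor give $\alpha_sW_{\alpha-e_s}$.

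Every other matching sends a nonempty proper subset of these indices to some factor. Contracting with that factor gives Frobenius norm at most $\eta$. The remaining factors have norm at most $1$, so they cannot increase it.

Thus the $W_\alpha$ satisfy the Hermite recurrence up to an $L^2$ error $C\eta$. The first assertion follows by induction, since hypercontractivity makes multiplication by $t_s$ bounded on polynomials of bounded degree. The second follows from (4) and (5), because the tensor defining $W_\alpha$ has operator norm at most $\eta_0^{|\alpha|}$. ∎

**Lemma B.2.** *Consider a sequence of random vectors $t$ in a fixed space $\mathbb R^k$, with $\mathbb E\,\mathrm{He}_\alpha(t)\to0$ for every $|\alpha|\ge n$. Along a subsequence, all moments converge to those of $\pi\gamma_k$, where $\pi$ is a nonnegative polynomial of degree less than $n$.*

*Proof.* The inequality $u^{2j}\le2\mathrm{He}_{2j}(u)+C_j$ bounds all moments. A subsequence therefore converges, with its moments, to a probability measure $\nu$. This measure has the same moments as the signed measure $\pi\gamma_k$, where $\pi=\sum_{|\alpha|<n}\big(\int\mathrm{He}_\alpha\,d\nu\big)\mathrm{He}_\alpha/\alpha!$. The moments have Gaussian growth, so the two Fourier transforms are entire and coincide. Hence $\nu=\pi\gamma_k$ and $\pi\ge0$. ∎

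We use two special cases. If $n=2$, then $\pi$ is constant, so $\mathbb Et\to0$. If $n=3$, write $\pi(t)=1+\langle b,t\rangle+t^{\mathsf T}\Lambda t-\operatorname{tr}\Lambda$. Then $\mathbb Et\to b$ and $\mathbb E(tt^{\mathsf T}-I)\to2\Lambda$. Nonnegativity of $\pi$ along lines through the origin gives
$$\Lambda\succeq0,\qquad\operatorname{tr}\Lambda\le1,\qquad\langle b,v\rangle^2\le4(1-\operatorname{tr}\Lambda)\,v^{\mathsf T}\Lambda v\quad\text{for all }v.\tag{7}$$

### B.6 Proof of Theorem 4.2

**Lower bounds on the gain.** Let $P(t)=\mathrm{He}_{\ell+1}(t)/(t-h_{\ell+1})$ and $\xi=\langle x,y\rangle/(\|x\|\|y\|)$. Take the density proportional to $P(\sqrt m\,\xi)^2$. Its marginals are $\gamma_m$ by rotation invariance, and its rank is at most $\binom{m+2\ell}{2\ell}$.

The two norms remain independent of each other and of $\xi$, so the gain is $(\mathbb E\|X\|)^2\,\mathbb E\xi$. Under the product measure, $\sqrt m\,\xi$ converges in moments to $\gamma_1$. Since $(t-h_{\ell+1})P^2=\mathrm{He}_{\ell+1}P$ has Gaussian mean zero, the gain is $(h_{\ell+1}+o(1))\sqrt m$.

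For (a), use $\ell=1$, for which $h_2=1$, on the largest number $m'$ of coordinates with $\binom{m'+2}2\le r$. Leave the other coordinates independent. Then $m'\sim\sqrt{2r}$.

**Upper bound in (b).** Apply Lemma B.1 to the matrix $I/\sqrt m$. For $t=\langle X,Y\rangle/\sqrt m$, it gives $\mathbb E\,\mathrm{He}_n(t)\to0$ for all $n\ge2\ell+2$. The limiting density $\pi$ is nonnegative, so its degree is even and hence at most $2\ell$. Gauss quadrature with $\ell+1$ nodes then gives $\int(h_{\ell+1}-t)\pi\,d\gamma_1\ge0$.

**Upper bound in (a).** Consider any sequence of couplings with $r\to\infty$, in arbitrary dimensions. We pass to subsequences freely. Write $A=A_2$, so that
$$A_{ii'jj'}=\mathbb E\,(X_iX_{i'}-\delta_{ii'})(Y_jY_{j'}-\delta_{jj'}),\qquad\|A\|\le r^{o(1)}.$$

*Step 1: removing influential directions.* The quadratic form $v\mapsto\|A(v,\cdot,\cdot,\cdot)\|^2+\|A(\cdot,\cdot,v,\cdot)\|^2$ has trace $2\|A\|^2$. Its eigenvectors with eigenvalue above $r^{-2/5}$ span a space of dimension at most $r^{2/5+o(1)}$. By (4), this space contributes at most $r^{1/5+o(1)}$ to the gain. Project $X$ and $Y$ onto its orthogonal complement. We may then assume that every one-index unfolding of $A$ has operator norm at most $r^{-1/5}$.

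Split the singular value decomposition of the $x|y$ unfolding as $A=D+D'$, where $D$ collects the singular values at most $r^{-1/3}$. Then $\langle D,D'\rangle=0$ and $\|D'\|_*\le r^{1/3+o(1)}$. The tensor $D$ has rank at most $r$ and has the symmetries of $A$. It also inherits the one-index bounds, since it is obtained from $A$ by an orthogonal projection acting on either chosen side.

*Step 2: $D$ is close to a sum of squares.* The unfolding $ij|i'j'$ of $D$ is a symmetric matrix. Let $2\mu_1,\dots,2\mu_N$ be its eigenvalues of modulus above $\tau=e^{-\sqrt L}$, in order of decreasing modulus. Regard the corresponding orthonormal eigenvectors $B_s$ as matrices. Then $N\le r^{o(1)}$. The identity $2\mu_s\,v^{\mathsf T}B_sw=\langle D(v,\cdot,w,\cdot),B_s\rangle$ gives $\|B_s\|_{\rm op}\le r^{-1/5+o(1)}$. Define
$$(S_s)_{ii'jj'}=(B_s)_{ij}(B_s)_{i'j'}+(B_s)_{ij'}(B_s)_{i'j},\qquad R=D-2\sum_{s\le N}\mu_sS_s .$$
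Direct computation gives
$$\langle D,S_s\rangle=4\mu_s,\qquad\|S_s\|_{\rm op}\le2\|B_s\|_{\rm op}^2,\qquad\langle S_s,S_{s'}\rangle=2\delta_{ss'}+O(\|B_s\|_{\rm op}^2).\tag{8}$$
Thus $\langle R,S_s\rangle$ and $\langle D',S_s\rangle$ are $O(r^{-1/15+o(1)})$, and $\langle A,R\rangle=\|R\|^2+o(1)$.

All nontrivial unfoldings of $R$ are small:

- The one-index unfoldings have norm at most $r^{-1/5+o(1)}$.
- The $x|y$ unfolding has norm at most $2r^{-1/3}$.
- The unfolding $ij|i'j'$ has norm at most $2\tau$. The first term of $S_s$ cancels the eigenvalue $2\mu_s$, and the second has norm $\|B_s\|^2_{\rm op}$. By symmetry, the same holds for $ij'|i'j$.

Suppose $\|R\|$ stays bounded away from zero along a subsequence. Lemma B.1, applied to $\zeta=[R]/(2\|R\|)$, gives $\mathbb E\,\mathrm{He}_n(\zeta)\to0$ for all $n\ge2$. Lemma B.2 then gives $\mathbb E\zeta\to0$, whereas $\mathbb E\zeta=\|R\|/2+o(1)$. Hence $\|R\|\to0$.

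*Step 3: finitely many squares suffice.* Put $t_s=X^{\mathsf T}B_sY$. By Lemma B.1, (4) and (8), uniformly in the indices,
$$\mathbb E\,\mathrm{He}_2(t_s)=2\mu_s+O(r^{-1/20}),\qquad\mathbb E\,\mathrm{He}_\alpha(t)=O(r^{-1/20})\quad\text{for each fixed }|\alpha|\ge3.\tag{9}$$
Set $\mu_s=0$ for $s>N$. Apply Lemma B.2 and (7) to each fixed initial segment of the $t_s$. After a diagonal extraction, $\mu_s\to\bar\mu_s\ge0$ with $\sum_s\bar\mu_s\le1$. We claim that
$$\lim_{k\to\infty}\limsup_{r\to\infty}\sum_{s>k}\mu_s^2=0 .$$

Suppose not. Since $\bar\mu_k\le1/k$, along a subsequence there are index sets $\mathcal J$ and a constant $w>0$ with $\max_{\mathcal J}|\mu_s|\to0$ and $2\sum_{\mathcal J}\mu_s^2\to w^2$. Let $\zeta=w^{-1}\sum_{\mathcal J}\mu_s\mathrm{He}_2(t_s)$.

For a fixed polynomial $F$, the Hermite expansion of $F(\zeta)$ in $t$ has at most $r^{o(1)}$ terms. Its coefficients are bounded, and all its exponents are even. By (9),
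$$\mathbb EF(\zeta)=\int F(\zeta)(1+w\zeta)\,d\gamma_N+o(1).$$
Under $\gamma_N$, the variable $\zeta$ is a sum of independent terms whose cumulants converge to those of $\gamma_1$. Hence $\mathbb E\,\mathrm{He}_n(\zeta)\to0$ for $n\ge2$, while $\mathbb E\zeta\to w$. This contradicts Lemma B.2 and proves the claim.

Fix $\varepsilon>0$. By the claim and (8), there is a fixed $k$ such that, for large $r$,
$$\Big\|D-2\sum_{s\le k}\mu_sS_s\Big\|\le\varepsilon.\tag{10}$$

*Step 4: the gain lives in $O(\sqrt r)$ dimensions.* Let $H$ be spanned by the left and right singular vectors of $B_1,\dots,B_k$ with singular value above $\sqrt\varepsilon\,r^{-1/4}$. Then $\dim H\le2k\sqrt r/\varepsilon$.

Compress all indices to $H^\perp$. The sum in (10) then has operator norm at most $5\varepsilon r^{-1/2}$. The compression of $D$ has rank at most $r$, so its nuclear norm is its inner product with a partial isometry of rank at most $r$. By (10), this norm is at most $5\varepsilon\sqrt r+\varepsilon\sqrt r$.

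The compression of $A$ therefore has trace at most $7\varepsilon\sqrt r$ for large $r$. Applying (6) on $H^\perp$ with $u=\varepsilon^{-1/2}$ shows that $H^\perp$ contributes at most $5\sqrt\varepsilon\,r^{1/4}$ to the gain.

*Step 5: the gain on $H$.* Append $\lceil\sqrt r\rceil$ independent standard Gaussian coordinates to each of $X$ and $Y$, and include them in $H$. This preserves the rank and the gain, and pads $A$ with zeros.

Let $B=r^{-1/4}\Pi_H$, where $\Pi_H$ is the orthogonal projection. Its Frobenius norm is bounded. Write $B=\sum_{s=0}^kv_sB_s$, where $B_0$ is a unit matrix orthogonal to $B_1,\dots,B_k$. The appended coordinates ensure $|v_0|\ge1$, so $\|B_0\|_{\rm op}\le r^{-1/5+o(1)}$.

Lemmas B.1 and B.2 apply to $(X^{\mathsf T}B_sY)_{s=0}^k$ and give a limit $(b,\Lambda)$ satisfying (7), with $\Lambda_{ss}=\bar\mu_s$ for $s\ge1$. We may assume that the coefficient vector converges, and we denote its limit by $v$. Then $r^{-1/4}\,\mathbb E\langle\Pi_HX,\Pi_HY\rangle\to\langle b,v\rangle$. Lemma B.1, (4), (8) and (10) give
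$$2v^{\mathsf T}\Lambda v=\lim\langle A,B\otimes B\rangle\le\limsup\frac{\|A\|_*}{\sqrt r}\le\limsup\|D\|\le\sqrt8\operatorname{tr}\Lambda+\varepsilon .$$
By (7),
$$\langle b,v\rangle^2\le4(1-\operatorname{tr}\Lambda)\big(\sqrt2\operatorname{tr}\Lambda+\varepsilon/2\big)\le\sqrt2+2\varepsilon.$$
The total gain is thus at most $\big((\sqrt2+2\varepsilon)^{1/2}+5\sqrt\varepsilon+o(1)\big)r^{1/4}$. Letting $\varepsilon\to0$ concludes the proof. ∎

### B.7 Proof of Property 4.3

Here $L/\lambda\to\infty$, so $e^{O(\lambda)}=r^{o(1)}$. Fix $\varepsilon\in(0,1/2)$, and let $n$ be the smallest even integer at least $(1+3\varepsilon)\lambda$.

Let $\xi=\langle X,Y\rangle/(\|X\|\|Y\|)$. Under independence, its law $\nu$ has density proportional to $(1-\xi^2)^{(m-3)/2}$. Let $G_j$ be the orthonormal polynomials of $\nu$. Under the coupling, $\xi$ has a density $\sum_jc_jG_j\in L^2(\nu)$ with respect to $\nu$.

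**The density is nearly polynomial.** Choose an orthonormal basis of the $N_j$-dimensional space of spherical harmonics of degree $j$. Let $K_j$ be the matrix of expected products of these harmonics at $X/\|X\|$ and $Y/\|Y\|$. The addition formula gives $c_j=N_j^{-1/2}\operatorname{tr}K_j$. Since $K_j$ has rank at most $r$, we get $c_j^2\le r\|K_j\|^2/N_j$.

Bessel's inequality gives $\sum_j\|K_j\|^2\le r$. With $q=2/\varepsilon$, (3) and hypercontractivity in each variable give $\|K_j\|^2\le r^\varepsilon q^{2j}$.

The dimensions $N_j$ are nondecreasing. Multilinear monomials are harmonic, so $N_j\ge(m/j)^j$ for $j\le m$. For $j\in\{n,3n\}$, this is eventually at least $r^{j/\lambda}$. Splitting the sum at $3n$ gives
$$\sum_{j>n}c_j^2\le\frac{2n\,r^{1+\varepsilon}q^{6n}}{N_n}+\frac{r^2}{N_{3n}}\le r^{-2\varepsilon+o(1)}.$$
Hence $P=\sum_{j\le n}c_jG_j$ satisfies $\int|P|\,d\nu\le2$, and its negative part satisfies $\int P_-\,d\nu\le r^{-\varepsilon+o(1)}$.

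**Quadrature.** The Jacobi matrix of $\nu$ has zero diagonal, and its squared off-diagonal entries are
$$\frac{j(j+m-3)}{(2j+m-2)(2j+m-4)}\le\frac jm .$$
The zeros of $G_{n/2+1}$ therefore lie in $[-h,h]$, where $h=\sqrt{2n/m}$. On this interval, $\nu$ dominates $e^{-O(n)}$ times the uniform probability measure.

Rescale the interval to $[-1,1]$. Markov's inequality $\|P'\|_\infty\le n^2\|P\|_\infty$ also implies $\|P\|_\infty\le Cn^2\|P\|_{L^1[-1,1]}$. Thus the rescaled polynomial is $r^{o(1)}$-Lipschitz. Its negative part has integral at most $r^{-\varepsilon+o(1)}$, which forces $P\ge-o(1)$ on the interval.

Gauss quadrature with $n/2+1$ nodes now gives
$$h-\mathbb E\xi=\int(h-\xi)P\,d\nu\ge-o(h).$$
Finally, $|\mathbb E\langle X,Y\rangle-m\,\mathbb E\xi|\le\mathbb E\big|\|X\|\|Y\|-m\big|\le C\sqrt m$. The gain is therefore at most $(1+o(1))\sqrt{2mn}$, and we let $\varepsilon\to0$. ∎

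### B.8 Proofs of Theorems 5.1 and 5.2 and of Corollary 5.3

**Upper bound in Theorem 5.1.** By Property 2.2 and Theorem 4.1, it suffices to show $\kappa_2(r;\gamma_m)\le C\omega$. Theorem 4.2(a) and monotonicity in $r$ give the bound $Cr^{1/4}$.

Suppose the ratio of $\kappa_2$ to $\sqrt{m(1+\lambda)}$ tends to infinity along a sequence. After extraction, one of three cases holds, and each gives a contradiction.

- If $L/m$ is bounded below, so is $\lambda/m$, and $\kappa_2\le m$ bounds the ratio.
- If $L/m\to0$ and $\lambda\to\infty$, Property 4.3 bounds the ratio.
- If $L/m\to0$ and $\lambda$ is bounded, then $r\le m^{O(1)}$. Theorem 4.2(b) and monotonicity bound the ratio.

**Lower bound in Theorem 5.1.** By Property 2.2 it suffices to treat the cube, and Property 3.1 supplies the term $L$. For $2\ell\le m$ we have
$$\log\binom{m+2\ell}{2\ell}\le2\ell\log(em/\ell).\tag{11}$$

If $\lambda\ge8$, take $\ell=\lfloor\lambda/8\rfloor$. With $z=L/\lambda\ge1$, the right side of (11) is at most $\frac\lambda4(z+\log8z)\le L$. When $d\ell\le2m$, Property 3.2(a) gives gain at least $c\omega/\sqrt d$. Otherwise $\omega/\sqrt d\le C\ell\le CL$, and the term $L$ suffices.

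If $\lambda<8$, let $m'=\min\{m,\lfloor\sqrt{r/3}\rfloor\}$, so that $\omega\le C\sqrt{m'+1}$. When $d\le2m'$, apply Property 3.2(a) with $\ell=1$ on $m'$ coordinates, leaving the others independent. Otherwise $\omega/\sqrt d\le C$, and again the term $L$ suffices.

**Theorem 5.2.** Theorem 4.1 and Property 4.3 give
$$\kappa_d(r;\gamma_m)\le2L+(1+o(1))\sqrt{\frac{2m\lambda}{d-1}},$$
and the square root equals $L\sqrt{2d_\star/(d-1)}$. This proves both upper bounds.

If $d/d_\star\to\infty$, Property 3.1 gives the matching lower bound. If $d/d_\star\to0$, fix $\varepsilon>0$ and take $\ell=\lfloor(1-\varepsilon)\lambda/2\rfloor$. The right side of (11) is $(1-\varepsilon+o(1))L$. Moreover $d\ell=o(m)$ and $L=o(\sqrt{m\lambda/d})$. Apply Property 3.2(b) and let $\varepsilon\to0$.

**Corollary 5.3.** The nonnegative case follows from Property 3.1. For the signed case, fix $u>0$ and take $L\sim u(d-1)\rho^2m\log(1/\rho)$. Then $\lambda\sim u(d-1)\rho^2m/2$ and $d_\star\to\infty$. Theorem 5.2 gives a gain asymptotic to $\sqrt u\,\rho m$. Taking $u$ on either side of $1$ and using monotonicity in $r$ proves the claim. ∎
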